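# The Effect of Tolerance on Matrix Completion for Index Coding with Random Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matrix completion methods for scalar linear index coding over the reals accept a matrix once it matches the known entries within a tolerance $\epsilon$. For some cache patterns, an arbitrarily small tolerance lowers the optimal rank from $n$ to $1$. We ask how far it can lower the rank when each of $n$ users caches each unrequested packet independently with a fixed probability $p\in(0,1)$. We show that, with high probability, the optimal rank is $\Theta(\lceil (n-\epsilon^2)/\log n\rceil)$ simultaneously for all Frobenius tolerances $0\le\epsilon<\sqrt n$. The main step is a Welch bound for random patterns. Among matrices with unit diagonal and rank at most $r=o(n/\log n)$, the least sum of squares of the entries that should vanish is $(1+o(1))(1-p)n^2/r$ with high probability. We also find the order of the second term when $r$ is at least a fixed power of $n$. The matrices need not be symmetric, and their entries need not be bounded.**

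***Index Terms*—Index coding, matrix completion, max-norm, minrank, random graphs, Welch bound.**

## I. Introduction

Consider a server that holds real packets $X_1,\dots,X_n$ and broadcasts linear combinations of them to $n$ users. User $i$ wants $X_i$ and has cached some of the other packets. Index coding, introduced in [1], asks how few combinations suffice.

Let $\Omega_0$ be the set of pairs $(i,j)$, $i\ne j$, such that user $i$ has not cached $X_j$, and let $\Omega$ be $\Omega_0$ together with the diagonal. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. The length of the shortest scalar linear code is the least rank of a matrix that agrees with the identity on $\Omega$ [2]. Numerical methods, such as the alternating projection (AP) algorithm of [3] and its faster variant QRS of Asadi et al. [4], reach this agreement only approximately. Accordingly, [4] formulates the problem with a tolerance, which we write as

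$$R_\epsilon=\min\{\operatorname{rank}(\mathbf M):\ \mathbf M\in\mathbb R^{n\times n},\ \|\mathcal P_\Omega(\mathbf M-\mathbf I)\|_F\le\epsilon\}.\tag{1}$$

The same work compares, by simulation, the ranks obtained with two tolerances on random caches.

A standard example shows that the tolerance can change the problem completely. Suppose that user $i$ caches $X_j$ exactly when $j>i$. Every exact completion is triangular with unit diagonal, so $R_0=n$. However, the rank-one matrix $M_{ij}=t^{i-j}$ meets any positive tolerance when $t>0$ is small. Hence $R_\epsilon=1$ for every $\epsilon>0$. We ask how much of this collapse occurs for random caches.

For $\epsilon=0$ and a fixed caching probability, the optimal rank is $\Theta(n/\log n)$. This was proved over fixed finite fields in [5] and over all fields in [6]. Both proofs count sparse matrices or their zero patterns, and so rely on exact zeros.

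The closest result that allows an error is due to Chen and Zhang [7], who proved a conjecture of Kwan and Wigderson [8]. They show that, with high probability, every Hermitian weighted adjacency matrix of a dense random graph has at least $cn/\log n$ nonnegative eigenvalues. For symmetric caches, this applies to the symmetric part of $\mathbf M-\mathcal P_\Omega(\mathbf M)$, which has at most $\operatorname{rank}(\mathbf M)+\epsilon^2$ such eigenvalues. The resulting bound $R_\epsilon\ge cn/\log n-\epsilon^2$ is informative only when the squared error per user is $O(1/\log n)$.

This paper makes two contributions, which we describe here for fixed $p$. First, we determine the order of $R_\epsilon$ for every $\epsilon<\sqrt n$. Up to a constant factor, the best use of the tolerance is to abandon about $\epsilon^2$ users and serve the others exactly. Second, for ranks $o(n/\log n)$, we determine the least interference with its exact leading constant when every user must be served. An encoder that ignores the caches is asymptotically optimal in this range. The proofs combine a rescaling that never enlarges an entry with a sampling inequality that builds on [7].

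Section II describes the model and these two tools. The lower bounds are in Section III and the matching constructions are in Section IV. Section V concludes the paper.

## II. Method

### A. The model and the Welch bound

Let $n\ge2$, $0<p<1$, and

$$q=1-p,\qquad \Lambda=\frac{\log n}{\log(1/p)}.$$

Each pair $(i,j)$ with $i\neq j$ belongs to $\Omega_0$ with probability $q$. Our results hold in both of the following models.

M1: the ordered pairs are independent, as in [4].

M2: $\Omega_0$ is symmetric and the unordered pairs are independent.

Logarithms are natural unless a base is shown. The letters $C,C_1,\dots$ denote positive absolute constants, and $C$ may change between occurrences. "With high probability" means with probability tending to one as $n\to\infty$.

A matrix $\mathbf M$ of rank $r$ defines a code of length $r$. User $i$ computes $\sum_jM_{ij}X_j$ from the broadcast and subtracts the cached terms. For uncorrelated packets with zero mean and unit variance, the total mean squared error is $\|\mathcal P_\Omega(\mathbf M-\mathbf I)\|_F^2$.

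For $S\subseteq[n]$ and $\mathbf M\in\mathbb R^{S\times S}$, define the *leakage*

$$L(\mathbf M)=\sum_{(i,j)\in\Omega_0\cap S^2}M_{ij}^2 .$$

Writing $\|\cdot\|_*$ for the nuclear norm, every square matrix of rank at most $r$ satisfies

$$(\operatorname{tr}\mathbf M)^2\le\|\mathbf M\|_*^2\le r\|\mathbf M\|_F^2.\tag{2}$$

For an $m\times m$ matrix with unit diagonal, the off-diagonal squares therefore sum to at least $m^2/r-m$. For Gram matrices, this is the Welch bound [9]. A code designer sees $\Omega_0$ and tries to place all of this mass on cached positions. We shall show that, at small rank, almost a fraction $q$ of the Welch bound must fall on $\Omega_0$.

### B. The proposed shrinking step

The max-norm $\gamma_2(\mathbf W)$ is the least $\gamma$ for which $W_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$ with all $\|\mathbf u_i\|^2,\|\mathbf v_j\|^2\le\gamma$. In particular, $|W_{ij}|\le\gamma_2(\mathbf W)$.

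The example in Section I exploits very large entries. Diagonal scaling is used to control such entries in [8] and, through a variational argument, in [7, Lemma 2.1]. An unrestricted scaling preserves zeros but can magnify small errors. We therefore allow only factors that are at most one.

**Lemma 1.** *Let $\mathbf M\in\mathbb R^{m\times m}$ have unit diagonal. There are $\mathbf a,\mathbf b\in(0,1]^m$ such that $\mathbf W=\operatorname{diag}(\mathbf a)\,\mathbf M\operatorname{diag}(\mathbf b)$ satisfies*

$$\gamma_2(\mathbf W)\le2,\qquad\|\mathbf W\|_*\ge m.$$

*Proof.* Choose $\mathbf a,\mathbf b\in(0,1]^m$ to minimize

$$\|\operatorname{diag}(\mathbf a)\,\mathbf M\operatorname{diag}(\mathbf b)\|_*-2\sum_i\log a_i-2\sum_i\log b_i .$$

A minimizer exists because this function is continuous and tends to infinity when any coordinate tends to zero.

Every factorization obeys $\|\mathbf U\mathbf V^T\|_*\le\frac12(\|\mathbf U\|_F^2+\|\mathbf V\|_F^2)$. The SVD gives a factorization $\mathbf W=\mathbf U\mathbf V^T$ with equality. Let $\mathbf u_i,\mathbf v_i$ be the rows of these factors.

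Replacing $a_i$ by $ta_i$ amounts to replacing $\mathbf u_i$ by $t\mathbf u_i$. By minimality,

$$\tfrac12(t^2-1)\|\mathbf u_i\|^2-2\log t\ge0\qquad(0<t\le1/a_i).$$

The left side vanishes at $t=1$. Its derivative there shows that $\|\mathbf u_i\|^2\le2$, with equality if $a_i<1$. Likewise $\|\mathbf v_i\|^2\le2$, with equality if $b_i<1$. Thus $\gamma_2(\mathbf W)\le2$.

If $a_i<1$ or $b_i<1$, it follows that $\|\mathbf u_i\|^2+\|\mathbf v_i\|^2\ge2$. Otherwise $\langle\mathbf u_i,\mathbf v_i\rangle=M_{ii}=1$, which gives the same inequality. Summing over $i$ yields $\|\mathbf W\|_*\ge m$. □

### C. Sampling a matrix of bounded max-norm

The next lemma holds for all $\mathbf W$ at once, so $\mathbf W$ may depend on the sample.

**Lemma 2.** *Fix $\Gamma\subseteq[m]^2$ and $s\ge m\log(2m)$. Let $\Delta$ contain each element of $\Gamma$ independently with probability $q$. With probability at least $1-e^{-s}$, every $\mathbf W\in\mathbb R^{m\times m}$ with $\gamma_2(\mathbf W)\le1$ satisfies*

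$$\Big|\,\|\mathcal P_\Delta(\mathbf W)\|_F^2-qx^2\Big|\le C\big(x\sqrt{qs}+s\big),\tag{3}$$

*where $x=\|\mathcal P_\Gamma(\mathbf W)\|_F$. If $p\le e^{-2}$, then on the same event*

$$x^2-\|\mathcal P_\Delta(\mathbf W)\|_F^2\le C\Big(\sqrt p\,x^2+1+\frac{s}{\log(1/p)}\Big).\tag{4}$$

The proof is given in the appendix. For fixed $p$, the case of matrices that vanish exactly on the sample corresponds to [7, Lemma 2.6]. For matrices that do not vanish there, the smooth-loss bounds of [10], applied to the max-norm in [11], give related estimates with a factor $\log^3m$ when $q$ is fixed. We need the single logarithm in (3) to obtain the correct order of $R_\epsilon$.

## III. Rank Analysis under a Tolerance

We first prove the Welch bound for random caches, simultaneously for all sets of users.

**Theorem 1.** *In M1 or M2, the following holds with probability at least $1-1/n$. For every nonempty $S\subseteq[n]$, with $m=|S|$, every $r\geq1$, and every $\mathbf M\in\mathbb R^{S\times S}$ with unit diagonal and rank at most $r$,*

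$$L(\mathbf M)\ge\frac{qm^2}{r}\left(1-C\sqrt{\frac{r\log n}{qm}}\right).\tag{5}$$

*If $p\ge1/n$, then also*

$$m\le Cr\Lambda+\tfrac12L(\mathbf M).\tag{6}$$

*Proof.* For each $S$, apply Lemma 2 with $s=5m\log n$, once to the positions of $S^2$ above the diagonal and once to those below it. In both models, the indicators within each triangle are independent. The total failure probability is at most $2\sum_{m\ge1}n^mn^{-5m}\le1/n$. Assume that no failure occurs.

Take $\mathbf W$ from Lemma 1 and put $x^2=\sum_{i\ne j}W_{ij}^2$. Since $\operatorname{rank}(\mathbf W)\le r$ and $0<W_{ii}\le1$, inequality (2) gives

$$x^2\ge m^2/r-m.\tag{7}$$

No entry was enlarged, so $L(\mathbf M)\ge L(\mathbf W)$. Applying (3) to $\mathbf W/2$ on both triangles gives

$$L(\mathbf M)\ge qx^2-C_1\big(x\sqrt{qm\log n}+m\log n\big).$$

For $0<\delta\le1$, we have $C_1x\sqrt{qm\log n}\le\delta qx^2+C_1^2m\log n/(4\delta)$. Together with (7), this yields

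$$L(\mathbf M)\ge(1-\delta)\frac{qm^2}{r}-\frac{C_2m\log n}{\delta}.\tag{8}$$

The choice $\delta=\sqrt{r\log n/(qm)}$ proves (5). If this value exceeds one, (5) is trivial for $C\ge1$.

Now let $p\ge1/n$. We claim that

$$L(\mathbf M)\ge qm\Big(\frac m{2r}-C_3\Lambda\Big).\tag{9}$$

Choose an absolute constant $p_0\le e^{-2}$ for which the coefficient $C\sqrt{p_0}$ in (4) is at most $1/2$.

If $p\ge p_0$, then $\log n=\Lambda\log(1/p)\le q\Lambda/p_0$. Thus (9) follows from (8) with $\delta=1/2$.

If $p<p_0$, then (4) gives $L(\mathbf M)\ge x^2/2-C(1+m\Lambda)$. By (7) and $\Lambda\ge1$, this proves (9) without the factor $q$. Since $L(\mathbf M)\ge0$, it proves (9) as well.

Finally, $q/\log(1/p)=\int_0^1p^t\,dt$ increases with $p$. Hence $q\Lambda\ge1-1/n\ge1/2$. If $m\ge2(C_3+4)r\Lambda$, then (9) gives $L(\mathbf M)\ge2m$. Otherwise $m\le Cr\Lambda$. In either case, (6) holds. □

Problem (1) also permits errors on the diagonal, and these can differ between users. We handle them by applying (6) to a random set of users. The outcome is that (2) remains valid, up to a factor $C\Lambda$, when only the entries in $\Omega$ are counted.

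**Theorem 2.** *Let $1/n\le p<1$. In M1 or M2, with probability at least $1-1/n$, every $\mathbf M\in\mathbb R^{n\times n}$ satisfies*

$$(\operatorname{tr}\mathbf M)^2\le C\Lambda\operatorname{rank}(\mathbf M)\,\|\mathcal P_\Omega(\mathbf M)\|_F^2,\tag{10}$$

$$\|\mathcal P_\Omega(\mathbf M-\mathbf I)\|_F^2\ge n-C\Lambda\operatorname{rank}(\mathbf M).\tag{11}$$

*Proof.* Fix $\Omega$ in the event of Theorem 1, and let $r=\operatorname{rank}(\mathbf M)$. Define

$$\rho_i=\sum_{j:(i,j)\in\Omega}M_{ij}^2,\qquad\tau_i=\frac{M_{ii}^2}{\rho_i}\in[0,1],\qquad T=\sum_i\tau_i,$$

where $\tau_i=0$ if $M_{ii}=0$. On the indices with $\tau_i>0$, the matrix

$$B_{ij}=\frac{M_{ij}}{M_{ii}}\sqrt{\frac{\tau_i}{\tau_j}}$$

has unit diagonal and rank at most $r$.

Let $S$ contain each $i$ independently with probability $\tau_i$, and let $\mathbf B_S$ be the corresponding principal submatrix. Then $\mathbb E|S|=T$. Summing over indices with positive $\tau$, we also have

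$$\mathbb E\,L(\mathbf B_S)=\sum_{(i,j)\in\Omega_0}\tau_i\tau_jB_{ij}^2\le\sum_i\frac{\tau_i^2\rho_i}{M_{ii}^2}=T.$$

Inequality (6) holds for every outcome of $S$, trivially so for the empty set. Taking expectations gives $T\le Cr\Lambda+T/2$, and hence $T\le2Cr\Lambda$.

Since $|M_{ii}|=\sqrt{\tau_i\rho_i}$, the Cauchy–Schwarz inequality gives $(\operatorname{tr}\mathbf M)^2\le T\sum_i\rho_i$. This proves (10). Row $i$ contributes $1-2M_{ii}+\rho_i\ge1-\tau_i$ to the left side of (11), which proves (11). □

These bounds apply to the low-rank output of any completion algorithm, including AP and QRS. If the stopping rule uses a spectral-norm tolerance $\epsilon<1$, as in [3], then the squared Frobenius error is at most $n\epsilon^2$. The rank is therefore at least $(1-\epsilon^2)n/(C\Lambda)$.

## IV. Achievability Results

All our constructions choose $r$ disjoint groups of users and broadcast the sum of the packets requested by each group. The associated matrix has $M_{ij}=1$ when $i$ and $j$ lie in a common group, and zeros elsewhere. Its rank is at most $r$.

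We begin with the answer to the question of Section I.

**Theorem 3.** *Let $1/n\le p\le1-n^{-0.99}$. In M1 or M2, with high probability,*

$$R_\epsilon=\Theta\left(\left\lceil\frac{(n-\epsilon^2)\log(1/p)}{\log n}\right\rceil\right)$$

*simultaneously for all $0\le\epsilon<\sqrt n$, with absolute implied constants.*

*Proof.* The lower bound follows from (11) and $R_\epsilon\ge1$.

For the upper bound, join two users when each caches the packet of the other. This graph is $G(n,p')$, where $p'=p^2$ in M1 and $p'=p$ in M2. For $1/n\le p'\le1-n^{-0.99}$, it can be partitioned with high probability into $O(n\log(1/p')/\log n)$ cliques; see [6, Remark 1.3]. If $p'<1/n$, then $\Lambda<2$ and we use singletons. In both cases there are $\chi\le Cn/\Lambda$ cliques.

Use the $\lceil(n-\epsilon^2)\chi/n\rceil$ largest cliques as groups. They contain at least $n-\epsilon^2$ users, all of whom decode exactly. Each remaining user contributes one to the squared error. □

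Next, suppose that no user may be abandoned. Let $L_r$ be the infimum of $L(\mathbf M)$ over $n\times n$ matrices with unit diagonal and rank at most $r$. The signal-to-interference ratio of user $i$ is

$$M_{ii}^2\Big/\sum_{j:(i,j)\in\Omega_0}M_{ij}^2,$$

taken as zero if $M_{ii}=0$. Let $\mathrm{SIR}_r$ be the supremum, over matrices of rank at most $r$, of the smallest of these $n$ ratios.

**Corollary 1.** *If $1\le r=o(qn/\log n)$, then in M1 or M2, with high probability,*

$$L_r=(1+o(1))\frac{qn^2}{r},\qquad\mathrm{SIR}_r=(1+o(1))\frac r{qn}.$$

*Both values are asymptotically attained by an encoder chosen without knowledge of the caches.*

*Proof.* The lower bound on $L_r$ is (5). If all ratios are positive, dividing each row by its diagonal entry preserves the ratios and the rank. Some row then has leakage at least $L_r/n$, so $\mathrm{SIR}_r\le n/L_r$.

Conversely, partition the users in advance into $r$ groups of size at most $\lceil n/r\rceil$. The leakage of each row is binomial with mean at most $qn/r$, and $qn/r\gg\log n$. By the Chernoff bound and a union bound, all rows have leakage at most $(1+o(1))qn/r$ with high probability. □

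For fixed $p$, the transition is therefore abrupt. At length $Cn/\Lambda$, every user can decode exactly. At a sufficiently small constant multiple of that length, (5) forces some user to have a ratio of $O(1/\log n)$.

The error term in (5) also has the correct order.

**Theorem 4.** *Fix $p,\beta\in(0,1)$, and let $r=r(n)$ be an integer with $n^\beta\le r\le n/\log n$. In M1 or M2, with high probability,*

$$L_r=\frac{qn^2}{r}-\Theta\left(n^{3/2}\sqrt{\frac{\log n}{r}}\right),$$

*where the implied constants depend only on $p$ and $\beta$.*

*Proof.* The lower bound on $L_r$ is (5).

For the upper bound, place the users one at a time into $r$ groups, in rounds $k=0,1,\dots$. Each group receives one user per round, and the last round may be incomplete. A group is *available* if it has not yet received a user in the current round.

Placing a user in an available group in round $k$ adds leakage $Y_k$. Its distribution is $\mathrm{Bin}(2k,q)$ in M1 and $2\,\mathrm{Bin}(k,q)$ in M2. Given the earlier placements, these costs are independent across available groups and have the stated distribution.

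We use the standard reverse Chernoff estimate, which follows from Stirling's formula: there is $c_0=c_0(p)>0$ such that

$$\Pr(Y_k\le2kq-y)\ge c_0e^{-y^2/(c_0k)}\qquad(k\ge1,\ 0\le y\le c_0k).$$

Call a user *flexible* if its round satisfies $k\ge n/(4r)$ and at least $r/2$ groups are available. For large $n$, at least $n/4$ users are flexible. Place each flexible user in the cheapest available group, and every other user in the first available group.

A flexible user has $k\ge(\log n)/4$. Take $y=c\sqrt{k\log n}$ with $c=c(p,\beta)>0$ small enough. Then each available group costs at most $2kq-y$ with probability at least $c_0n^{-\beta/2}$. All flexible users find such a group, except with probability at most $n\exp(-c_0n^{\beta/2}/2)$.

The costs of the other users are independent, and their sum has variance $O(n^2/r)$. By Chebyshev's inequality, it exceeds its mean by at most $n^{3/2}/\sqrt r$ with high probability. The values $2kq$, summed over all users, total at most $qn^2/r$. The leakage is therefore at most

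$$\frac{qn^2}{r}-\frac{cn}{4}\sqrt{\frac{n\log n}{4r}}+\frac{n^{3/2}}{\sqrt r},$$

which proves the theorem. □

## V. Conclusion

We determined the order of the optimal rank in matrix completion for index coding with random caches, at every nontrivial Frobenius tolerance and for $1/n\le p\le1-n^{-0.99}$. The collapse seen for triangular cache patterns does not occur, even when the entries are unbounded. For ranks $o(qn/\log n)$, we also found the exact asymptotics of the leakage and of the worst user's signal-to-interference ratio. The results concern scalar linear codes over the reals. They do not identify the leading constant of $R_\epsilon$, and they do not show that AP or QRS attains the optimal order.

## Appendix

We prove Lemma 2 by sorting the entries of $\mathbf W$ into sets of comparable magnitude that have short descriptions. The descriptions use the coordinate cuts of Chen and Zhang [7, Section 2.4], based on the log-determinant potential studied by Christiano [12]. Here the cuts are run scale by scale to locate these sets for an arbitrary matrix of bounded max-norm. We then control the sampling error within each set.

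Put $\kappa=\lceil\log_2m\rceil$ and $\lambda_k=2^{-k}$.

**Lemma 3.** *There are families $\mathcal F_1,\mathcal F_2,\dots$ of subsets of $[m]^2$, depending only on $m$, with $|\mathcal F_N|\le(3m^2)^N$ and the following property. For every $\mathbf W\in\mathbb R^{m\times m}$ with $\gamma_2(\mathbf W)\le1$, there are positive integers $N_k$ and disjoint sets $E_k\in\mathcal F_{N_k}$, $0\le k\le\kappa$, such that*

$$\lambda_k/2\le|W_e|\le3\lambda_k\quad(e\in E_k),\tag{12}$$

$$\sum_{e\notin\bigcup_kE_k}W_e^2\le2,\qquad\sum_{k=0}^\kappa\lambda_k^2N_k\le240m.\tag{13}$$

*Proof.* Let $\mathcal K$ be the compact convex set of positive semidefinite $2m\times2m$ matrices with diagonal entries at most one. Let $\pi$ extract the upper right $m\times m$ block. A Gram matrix of the vectors in a factorization of $\mathbf W$ gives $\mathbf X^*\in\mathcal K$ with $\pi(\mathbf X^*)=\mathbf W$.

Set $f(\mathbf X)=\log\det(\mathbf I+\mathbf X)$. By Hadamard's inequality, $0\le f\le2m\log2$ on $\mathcal K$. With $\mathbf A=\mathbf I+\mathbf X$, the second derivative of $f$ in a symmetric direction $\mathbf H$ is $-\|\mathbf A^{-1/2}\mathbf H\mathbf A^{-1/2}\|_F^2$. Since $A_{ii}\le2$,

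$$|H_{ij}|\le\sqrt{A_{ii}A_{jj}}\,\|\mathbf A^{-1/2}\mathbf H\mathbf A^{-1/2}\|_F\le2\|\mathbf A^{-1/2}\mathbf H\mathbf A^{-1/2}\|_F.$$

Suppose that $\mathbf X$ maximizes $f$ on a compact convex set $\mathcal C\subseteq\mathcal K$. First-order optimality and Taylor's formula give

$$f(\mathbf Y)\le f(\mathbf X)-\tfrac18\max_{i,j}|Y_{ij}-X_{ij}|^2\qquad(\mathbf Y\in\mathcal C).\tag{14}$$

In particular, the maximizer is unique. Denote its image under $\pi$ by $\mathbf Z(\mathcal C)$.

Start from $\mathcal C=\mathcal K$ and perform the following phase for $k=0,\dots,\kappa$.

1. While there are a position $e$ and a sign $\sigma$ with $\sigma(W_e-Z_e(\mathcal C))>\lambda_k/4$, record one such pair $(e,\sigma)$ and replace $\mathcal C$ by
$$\{\mathbf Y\in\mathcal C:\ \sigma(\pi(\mathbf Y)_e-Z_e(\mathcal C))\ge\lambda_k/4\}.$$
2. Record an end-of-phase symbol. Let $E_k$ consist of the positions not yet assigned for which $|Z_e(\mathcal C)|\ge\lambda_k$.

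The set $\mathcal C$ always contains $\mathbf X^*$. By (14), each cut in phase $k$ lowers $\max_{\mathcal C}f$ by at least $\lambda_k^2/128$. Thus the procedure terminates, and the numbers $T_k$ of cuts in the phases satisfy

$$\sum_k\lambda_k^2T_k\le256m\log2\le178m.$$

The record up to the end of phase $k$ is a word of length $N_k=\sum_{l\le k}(T_l+1)$ over $2m^2+1\le3m^2$ symbols. This word determines $E_k$ without further reference to $\mathbf W$. Let $\mathcal F_N$ consist of all sets determined in this way by words of length $N$. Then $|\mathcal F_N|\le(3m^2)^N$, and

$$\sum_k\lambda_k^2N_k\le\tfrac43\sum_l\lambda_l^2(T_l+1)\le240m.$$

At the end of phase $k$, every entry of $\mathbf Z(\mathcal C)$ is within $\lambda_k/4$ of the corresponding entry of $\mathbf W$. Positions in $E_k$ therefore have $|W_e|\ge3\lambda_k/4$, and unassigned positions have $|W_e|\le5\lambda_k/4$. Together with $|W_e|\le1$, this proves (12). Since $\lambda_\kappa\le1/m$, the positions left at the end contribute at most $25/16$ to the sum of squares. □

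We also need three standard results.

**Theorem 5** (Grothendieck; see [13])**.** *For every real $m\times m$ matrix $\mathbf B$,*

$$\sup_{\gamma_2(\mathbf W)\le1}\Big|\sum_{i,j}B_{ij}W_{ij}\Big|\le2\max_{\mathbf y,\mathbf z\in\{\pm1\}^m}\mathbf y^T\mathbf B\mathbf z.$$

**Theorem 6** (Contraction [14, Theorem 4.12])**.** *Let $\eta_e$ be independent uniform signs, and let $\phi$ be $\ell$-Lipschitz with $\phi(0)=0$. For every bounded set $\mathcal T$ of vectors,*

$$\mathbb E\sup_{\mathbf w\in\mathcal T}\Big|\sum_e\eta_e\phi(w_e)\Big|\le2\ell\;\mathbb E\sup_{\mathbf w\in\mathcal T}\Big|\sum_e\eta_ew_e\Big|.$$

**Theorem 7** (Talagrand; see [15])**.** *Let $\xi_e$ be finitely many independent random variables. Consider a countable family of tuples of functions $(g_e)$, each satisfying $\mathbb Eg_e(\xi_e)=0$, $|g_e|\le b$ and $\sum_e\operatorname{Var}g_e(\xi_e)\le v$. Let $D$ be the supremum of $|\sum_eg_e(\xi_e)|$ over the family. For every $t>0$, with probability at least $1-e^{-t}$,*

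$$D\le C\big(\mathbb ED+\sqrt{vt}+bt\big).$$

*Proof of Lemma 2.* Intersect all sets in Lemma 3 with $\Gamma$, and let $\xi_e$ be the indicator of $e\in\Delta$. Fix $k\le\kappa$, $N\ge1$ and $E\in\mathcal F_N$. Put

$$t_N=s+8N\log(2m),\qquad\phi_k(w)=\min\{w^2,9\lambda_k^2\},$$

$$D=\sup_{\gamma_2(\mathbf W)\le1}\Big|\sum_{e\in E}(\xi_e-q)\phi_k(W_e)\Big|.$$

We bound $\mathbb ED$ by the argument used for the max-norm in [16]. The function $\phi_k$ is $6\lambda_k$-Lipschitz. Symmetrization, followed by Theorems 6 and 5 conditionally on $\Delta$, gives

$$\mathbb ED\le48\lambda_k\,\mathbb E\max_{\mathbf y,\mathbf z\in\{\pm1\}^m}\sum_{(i,j)\in E\cap\Delta}\eta_{ij}y_iz_j .$$

Given $\Delta$, this is a maximum of $4^m$ sums, each of $|E\cap\Delta|$ independent signs. Its conditional expectation is at most $\sqrt{2|E\cap\Delta|\,m\log4}$. By Jensen's inequality,

$$\mathbb ED\le C\lambda_k\sqrt{qm|E|}.$$

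Apply Theorem 7 to a countable dense subset of the max-norm ball, with $b=9\lambda_k^2$ and $v=81\lambda_k^4q|E|$. Except with probability $e^{-t_N}$,

$$D\le C\Big(\sqrt{q\lambda_k^2|E|\,(m+\lambda_k^2t_N)}+\lambda_k^2t_N\Big).\tag{15}$$

If $p\le e^{-2}$, also put $\theta=\frac12\log(1/p)\ge1$. Then $\mathbb Ee^{\theta|E\setminus\Delta|}\le e^{\sqrt p|E|}$. By Markov's inequality, except with probability $e^{-t_N}$,

$$|E\setminus\Delta|\le\sqrt p\,|E|+t_N/\theta.\tag{16}$$

Since $\kappa+1\le2m$, the probability that any instance of (15) or (16) fails is at most

$$4m\sum_{N\ge1}(3m^2)^N(2m)^{-8N}e^{-s}\le e^{-s}.$$

Assume that none fails. Take any $\mathbf W$ with $\gamma_2(\mathbf W)\le1$, together with its sets $E_k$ and integers $N_k$. By (12), (13) and $s\ge m\log(2m)$,

$$\sum_k\lambda_k^2|E_k|\le4x^2,\qquad\sum_{k=0}^\kappa\big(m+\lambda_k^2t_{N_k}\big)\le Cs.\tag{17}$$

On $E_k$ we have $\phi_k(W_e)=W_e^2$. Sum (15) over $k$, and apply the Cauchy–Schwarz inequality and (17). This gives

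$$\Big|\sum_k\sum_{e\in E_k}(\xi_e-q)W_e^2\Big|\le C\big(x\sqrt{qs}+s\big).$$

By (13), the remaining positions contribute at most $2\le Cs$. This proves (3).

For (4), multiply (16) for $E_k$ by $9\lambda_k^2$ and sum over $k$. By (12), (13) and (17),

$$\sum_{e\in\Gamma\setminus\Delta}W_e^2\le36\sqrt p\,x^2+\frac{Cs}{\log(1/p)}+2,$$

as required. □
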